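# Denoise and Decode: Polynomial-Time Registration with Extreme Outlier Rates and Dimension-Free Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the registration of two point clouds in $\mathbb R^d$ when only a fraction $\alpha$ of the correspondences are inliers and an adversary chooses the rest. Known noise-proportional guarantees for this problem take time whose exponent grows with $d$ or with $1/\alpha$. We give an algorithm that is polynomial in both.

Suppose that the inliers are not concentrated near a hyperplane and that the noise has size $\sigma$ per direction, measured by certifiable $p$-th moments. For any fixed $\varepsilon>0$, the algorithm returns a list that contains the scale, rotation, and translation up to Frobenius error $O(\sigma\alpha^{-1/p-\varepsilon})$. The error does not depend on $d$, although the noise on each point may have length $\sigma\sqrt d$. For lists of dimension-independent size, the exponent $1/p$ is optimal even when only the translation is unknown. The algorithm alternates a semidefinite relaxation, which denoises the target points, with a test on pairwise invariant measurements, which decodes the transformation.

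The guarantee extends to the indefinite orthogonal and symplectic groups. For the special linear group, which has no bilinear invariant, no such algorithm exists unless worst-case lattice problems are easy for quantum computers.

## I. Introduction

Point cloud registration asks for the scale, rotation, and translation that align two sets of points. It is solved in three dimensions in robotics, and in hundreds of dimensions when aligning learned embeddings [6]. With correct correspondences it has a closed-form solution [2]. In practice most correspondences may be wrong.

TEASER [1] set out four goals: no initial guess, extreme outlier rates, polynomial running time, and formal guarantees. It uses two tools, measurements that are invariant to the transformation and a semidefinite relaxation with one binary variable per measurement. However, its pruning step solves a maximum clique problem, and its noisy error bounds assume that the inliers form the largest consensus set in every subproblem.

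When adversarial outliers are the majority, one must return a *list* of estimates [10], [11]. The general theory of such problems is discouraging. For linear regression with Gaussian data, statistical query algorithms need complexity $d^{\Omega(1/\sqrt\alpha)}$, and lists of size $\mathrm{poly}(1/\alpha)$ have error nearly $\sigma/\alpha$ [19]. Estimating a translation alone is much easier: polynomial time and error $\sigma\alpha^{-\varepsilon}$ are possible [12], [14].

This paper shows that registration behaves like translation estimation, and that invariant measurements are the reason.

**Contribution.** The first contribution (Section VII) is a *denoising* theorem. Given an estimate with error $F$, one semidefinite program shrinks the noise on half of the inliers from length $\sigma\sqrt d$ to length about $(F\sigma\alpha^{-1/p})^{1/2}$. It does so without identifying the inliers or improving the estimate.

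The second and main contribution (Section IX) is an estimation contract for the full problem. Alternating denoising with an invariant-based decoder (Section VIII) gives error $O(\sigma\alpha^{-1/p-\varepsilon})$ in time polynomial in the number of correspondences, $d$, and $1/\alpha$. For sub-Gaussian data the error is $O_\varepsilon(\sigma\alpha^{-\varepsilon})$. By comparison, a bound proportional to the length of the noise is vacuous in spectral norm once $\sigma\gtrsim1/\sqrt d$.

The third contribution (Section X) is a set of limits. The exponent $1/p$ cannot be improved. Under a standard lattice assumption, polynomial time is impossible if the transformation may be a shear, or if the inliers may lie in a hyperplane.

## II. Related Work

### A. Robust Registration

RANSAC [3] needs about $\alpha^{-d}$ trials. Pairwise distance constraints are used in [1], [4], and pruning around one trusted correspondence in [5]. Peng et al. [9] study the tightness of a rotation relaxation in three dimensions.

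In high dimension, Amir et al. [6] approximate the sum-of-distances cost, and recover the motion when noiseless inliers dominate. Wu et al. [7] compare Gram matrices and tolerate a vanishing inlier fraction, for noiseless inliers and independent Gaussian outliers. Niu et al. [8] match correlated Gaussian clouds without correspondences. These results do not cover an adversarial majority.

### B. List-Decodable Estimation

Charikar et al. [11] estimate a mean with error about $\sigma/\sqrt\alpha$, and higher moments improve this rate [12], [14]. List-decodable regression takes time $d^{\mathrm{poly}(1/\alpha)}$ [15]–[17]. Carlone [10] brings this approach to geometric perception, with a relaxation order set by the degree of an anti-concentration certificate. Subspace recovery is possible in fixed polynomial time [18], but with error $O(1/\alpha)$ even for noiseless data. Our algorithm needs no anti-concentration certificate.

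**Borrowed ideas.** Giving each sample its own parameter and repeatedly shrinking a search radius comes from [11], whose bound on the loss is the closest precursor of Theorem 7. The encoding of moment bounds is from [12], [13]. Spreading the weights by a convex objective and rounding by conditional means is from [15], [16]. Testing against a few sampled members is a familiar device in community detection [23]. Our list reduction and statistical lower bound adapt arguments of [11], [14], [19].

## III. Notations and Preliminaries

**Vectors and matrices.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For $Y\succeq0$, let $\|z\|_Y=(z^TYz)^{1/2}$. The standard basis vectors are $e_l$. The symbols $\mathbb E_{\mathcal S}$ and $\mathbb P_{\mathcal S}$ refer to a uniform index in a finite set $\mathcal S$. Constants $c,C>0$ depend only on the parameter $\kappa$ of Section IV and may change between lines.

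**Sums of squares.** We write $f\le_{\rm sos}g$ if $g-f$ is a sum of squares of polynomials. A *pseudo-expectation* of a given degree is a linear functional $\tilde{\mathbb E}$ on polynomials up to that degree, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$. It satisfies $g=0$ if $\tilde{\mathbb E}[gf]=0$, and $g\ge0$ if $\tilde{\mathbb E}[gf^2]\ge0$, whenever the degrees allow. For even $p$,

$$(\tilde{\mathbb E}f)^p\le\tilde{\mathbb E}f^p,\tag{1}$$

because $y^p$ minus any of its tangent lines is a nonnegative univariate polynomial, hence a sum of squares.

Optimizing over pseudo-expectations is a semidefinite program. As is customary, we count a semidefinite program of polynomial size as polynomial time and do not track rounding errors.

The next lemma extracts one index set that nearly contains every feasible set.

**Lemma 1 (Covering).** *Let $\mathcal P\subseteq[0,1]^n$ be convex and $0<\tau<1$. Let $\pi\in\mathcal P$ maximize $\sum_i\min(\pi_i,\tau)$ up to additive error $\tau^2n$, and set $\mathcal U=\{i:\pi_i\ge\tau/2\}$. If the indicator vector of a set $\mathcal S$ lies in $\mathcal P$, then $|\mathcal S\setminus\mathcal U|\le4\tau n$.*

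The proof is in Appendix A.

## IV. Registration with a Majority of Outliers

Fix a known orthogonal matrix $J$, and let

$$\mathcal G_J=\{R\in\mathbb R^{d\times d}:R^TJR=J\}.$$

The choice $J=I$ gives ordinary registration. A diagonal sign matrix gives an indefinite orthogonal group, and the standard skew-symmetric form gives the symplectic group. In all cases $R^{-1}=J^TR^TJ$, so $\|R^{-1}\|=\|R\|$.

We are given $N$ correspondences $(a_i,b_i)$. An unknown set $\mathcal I$ of $k=\alpha N$ inliers, with $\alpha\le1/2$, satisfies

$$b_i=s^\circ R^\circ a_i+t^\circ+\xi_i=T^\circ x_i+\xi_i,\qquad x_i=\begin{bmatrix}a_i\\1\end{bmatrix},\quad T^\circ=[\,s^\circ R^\circ\;\;t^\circ\,].\tag{2}$$

Here $s^\circ>0$, $R^\circ\in\mathcal G_J$, and $\|R^\circ\|\le1/\kappa$ for a fixed $\kappa\in(0,1]$. The norm bound is automatic for rotations. For an outlier, both $a_i$ and $b_i$ are arbitrary and may depend on all the inliers.

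Our two assumptions are deterministic and concern only the inliers. The first is a quantitative form of non-coplanarity.

**Definition 2 (Spread).** A family $(a_i)_{i\in\mathcal I}$ is *$(\kappa,\gamma)$-spread* if $\mathbb E_{\mathcal I}\,a_ia_i^T\preceq\kappa^{-2}I$ and

$$\mathbb P_{\mathcal I}\big[\,|u^Ta_i-h|\le\kappa\gamma'\,\big]\le\gamma'$$

for every unit vector $u$, real $h$, and $\gamma'\ge\gamma$.

**Lemma 3 (Consequences of Spread).** *Let $(a_i)_{i\in\mathcal I}$ be $(\kappa,\gamma)$-spread.*

1. *Any subfamily with at least half of the points is $(\kappa/2,2\gamma)$-spread.*
2. *The differences $a_i-a_{i'}$, indexed by $\mathcal I\times\mathcal I$, are $(\kappa/2,\gamma)$-spread.*
3. *For $\gamma'\in[\gamma,1]$ and any matrix $D=[B\;\,h]$, each of the following fails for at most a fraction $2\gamma'$ of the indices:*
$$\|Dx_i\|\ge\tfrac12\kappa\gamma'\|B\|_F,\qquad\|Dx_i\|\ge\tfrac15\kappa^2\gamma'^{3/2}\|D\|_F.$$

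The proof is in Appendix A. The second assumption measures the noise one direction at a time.

**Definition 4 (Noise Level).** For even $p\ge2$ and $\sigma>0$, the noise has *level $(p,\sigma)$* if, as polynomials in $Q\in\mathbb R^{d\times(d+1)}$,

$$\mathbb E_{\mathcal I}(\xi_i^TQx_i)^p\le_{\rm sos}\sigma^p\|Q\|_F^p.\tag{3}$$

For $p=2$, this is an ordinary second-moment bound on $\xi_ix_i^T$. Taking $Q=ue_{d+1}^T$ shows that (3) implies $\mathbb E_{\mathcal I}\,\xi_i\xi_i^T\preceq\sigma^2I$. Proposition 11 verifies both definitions for random inliers. The algorithm is given $\alpha$, $\kappa$, $p$, and $\sigma$.

## V. Invariant Measurements

Following [1], we subtract pairs of correspondences to obtain *translation invariant measurements* (TIMs). We use all $n=N^2$ ordered pairs and write the $j$-th TIM as $(\bar a_j,\bar b_j)$. The TIMs in $\bar{\mathcal I}=\mathcal I\times\mathcal I$ satisfy $\bar b_j=s^\circ R^\circ\bar a_j+\bar\xi_j$.

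At unit scale, two TIMs give the invariant

$$\Delta_{ij}=\bar b_i^TJ\bar b_j-\bar a_i^TJ\bar a_j.$$

**Lemma 5 (An Inlier Measures Every Residual).** *Suppose $\bar b_i=R^\circ\bar a_i+\bar\xi_i$. For any TIM $j$, with residual $r_j=\bar b_j-R^\circ\bar a_j$,*

$$\Delta_{ij}=\bar a_i^T(R^{\circ T}Jr_j)+\bar\xi_i^TJ\bar b_j,\qquad\|R^{\circ T}Jr_j\|\ge\kappa\|r_j\|.\tag{4}$$

The identity follows by substituting for $\bar b_i$ and using $R^{\circ T}JR^\circ=J$. The inequality follows from $\|(R^\circ)^{-1}\|\le1/\kappa$. Thus one inlier reveals a noisy projection of every residual, although $R^\circ$ is unknown.

TEASER uses its invariants through a maximum clique. That step is intractable even on the geometric graphs that it builds.

**Proposition 6 (Hardness of Clique Selection).** *Given correspondences in $\mathbb R^3$ and a bound $\beta$, join $i$ and $j$ when $\big|\|b_i-b_j\|-\|a_i-a_j\|\big|\le2\beta$. Finding a maximum clique of this graph is NP-hard.*

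The proof is in Appendix B.

There is also a statistical obstacle. With isotropic noise, the last term in (4) has size $\sigma\sqrt d$. A wrong rotation in a single plane changes the first term by only $O(1)$. So at constant noise and large $d$, an individual invariant cannot see that error.

## VI. Denoise and Decode: Overview

Set $\bar\sigma=12\sigma\alpha^{-1/p}$. We use two routines.

- **Denoise** takes an estimate with error $F$ and produces new targets whose noise has length $\beta=\sqrt{2F\bar\sigma}$.
- **Decode** takes targets whose noise has length $\beta$ and produces an estimate with error $A\beta$, where $A=C\alpha^{-3\varepsilon/8}\ge1$. It succeeds with probability polynomial in $\alpha$.

One round therefore replaces $F$ by its geometric mean with $2A^2\bar\sigma$. The dimension enters only through the starting error, and its exponent is halved in every round.

> **Algorithm 1: Denoise and Decode (one run)**
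>
> 1. Set $\beta=\bar\sigma\sqrt d$. Let $T$ be the output of Decode on the data, and set $F=A\beta$.
> 2. Repeat $H=\big\lceil\log_2\big(\tfrac2\varepsilon(1+\tfrac{\log d}{\log(1/\alpha)})\big)\big\rceil$ times:
>    - Apply Denoise to the *original* data, with center $T$ and radius $F$, to obtain targets $\hat b_i$.
>    - Set $\beta=\sqrt{2F\bar\sigma}$. Let $T$ be the output of Decode on $(a_i,\hat b_i)$, and set $F=A\beta$.
> 3. Return $T$.

Decode is always called with parameters $\alpha/2$, $\kappa/2$, and $\theta=\varepsilon/4$. If it aborts, the run is discarded. The final list collects the outputs of independent runs.

## VII. Denoising by Semidefinite Relaxation

Given a center $T_0$ and radius $F$, introduce variables $w\in\mathbb R^N$, $T\in\mathbb R^{d\times(d+1)}$, and a square matrix $L$. Impose

$$
\begin{gathered}
w_i^2=w_i,\qquad\|T-T_0\|_F^2\le F^2,\\
\frac1k\sum_{i=1}^Nw_i\big((b_i-Tx_i)^TQx_i\big)^p+\big\|L\,\mathrm{vec}(Q)^{\otimes p/2}\big\|^2=\sigma^p\|Q\|_F^p .
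\end{gathered}\tag{5}
$$

The last line is an identity in $Q$, imposed coefficient by coefficient. It says that the selected residuals have level $(p,\sigma)$.

Let $\mathcal P$ be the set of vectors $\pi=(\tilde{\mathbb E}w_i)_i$, over all pseudo-expectations of degree $2p+2$ that satisfy (5). **Denoise** applies Lemma 1 to $\mathcal P$ with $\tau=\alpha/8$ and returns

$$\hat b_i=\tilde{\mathbb E}[w_iTx_i]/\pi_i\quad(i\in\mathcal U),\qquad\hat b_i=b_i\quad(i\notin\mathcal U).$$

This is one semidefinite program of size $(Nd)^{O(p^2)}$.

**Theorem 7 (Denoising).** *Suppose the noise has level $(p,\sigma)$ and $\|T_0-T^\circ\|_F\le F$. Then $\mathcal I'=\mathcal I\cap\mathcal U$ has at least $k/2$ elements, and the new noise $\hat\xi_i=\hat b_i-T^\circ x_i$ satisfies*

$$\mathbb E_{\mathcal I'}\|\hat\xi_i\|^2\le2F\bar\sigma,\qquad\mathbb E_{\mathcal I'}\,\hat\xi_i\hat\xi_i^T\preceq\bar\sigma^2I.$$

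The proof is in Appendix C. For intuition, suppose a wrong hypothesis $T=T^\circ+D$ selects the inlier $i$, with residual $\eta_i$. Then $Dx_i=\xi_i-\eta_i$, so

$$\|Dx_i\|^2=\xi_i^TDx_i-\eta_i^TDx_i.$$

The moment bounds make both terms of order $\sigma\|D\|_F$, up to the cost of selecting a small subset. A wrong hypothesis is therefore accurate on the inliers that it selects. This step uses neither spread nor the group.

## VIII. Decoding with Invariant Measurements

Decode estimates scale, rotation, and translation in cascade, as in [1]. It replaces the clique by a test against a few random *anchors*. The constants $C_1,C_2,C_3$ are fixed in Appendix D, and all draws are uniform and independent.

> **Algorithm 2: Decode** (parameters $\alpha,\kappa,\beta$, and $\theta\in(0,1]$; set $\gamma=c\alpha^\theta$)
>
> 1. *Scale.* Draw TIMs $i,j$ and set $\hat s=(\bar b_i^TJ\bar b_j/\bar a_i^TJ\bar a_j)^{1/2}$. Abort unless the ratio is defined and positive. Divide every TIM target by $\hat s$. Set $\delta=C_1\beta/\hat s$ and $\rho=4\delta/(\kappa^2\gamma^{3/2})$.
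> 2. *Leverage.* Stack $z_j=(\bar a_j;\bar b_j)$. Obtain $\mathcal U$ from Lemma 1 with $\tau=\alpha^2/40$ and $\mathcal P=\{\pi\in[0,1]^n:\sum_j\pi_jz_jz_j^T\preceq C_2nI\}$.
> 3. *Anchors.* Draw $q=\lceil C_3/\theta\rceil$ TIMs $i_1,\dots,i_q$. Keep $\mathcal S=\{j\in\mathcal U:\frac1q\sum_l\Delta_{i_lj}^2\le\delta^2\}$.
> 4. *Rotation.* Over $M\in\mathbb R^{d\times d}$ and $Y\succeq0$ with $\operatorname{tr}Y\le\rho^2$, minimize $\sum_{j\in\mathcal S}\ell_j(M,Y)$, where
> $$\ell_j(M,Y)=\max\big(0,\ \|\bar b_j-M\bar a_j\|-\rho-\|\bar b_j\|_Y\big).$$
> 5. *Translation.* Draw a correspondence $i$ and return $T=[\,\hat sM\;\;b_i-\hat sMa_i\,]$.

Step 4 is a semidefinite program, since $\|\bar b_j\|_Y$ is the square root of a linear function of $Y$. The matrix $Y$ gives extra tolerance to points that amplify the anchor noise in (4).

**Theorem 8 (Decoding).** *Suppose at least $\alpha N$ correspondences satisfy (2) with $(\kappa,c\alpha^\theta)$-spread sources. Suppose their noise matrix $\Gamma=\mathbb E_{\mathcal I}\,\xi_i\xi_i^T$ satisfies $\operatorname{tr}\Gamma\le\beta^2$ and $\|\Gamma\|\le(cs^\circ)^2$. Then, with probability at least $\alpha^{C/\theta}$, Decode returns $T$ with*

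$$\|T-T^\circ\|_F\le C\alpha^{-3\theta/2}\beta.$$

The proof is in Appendix D.

## IX. Performance Guarantees

### A. Deterministic Inliers

**Theorem 9 (Estimation Contract with an Adversarial Majority).** *Fix an even $p\ge2$ and $\varepsilon\in(0,1]$. Assume that*

1. *the inlier sources are $(\kappa,c\alpha^{\varepsilon/4})$-spread;*
2. *the noise has level $(p,\sigma)$;*
3. *$\sigma\alpha^{-1/p}\le cs^\circ$.*

*Run Algorithm 1 independently $(d/\alpha)^{C\varepsilon^{-1}\log(2/\varepsilon)}$ times. For every choice of outliers, with probability at least $0.99$, some output satisfies*

$$\|T-T^\circ\|_F\le C\sigma\alpha^{-1/p-\varepsilon}.\tag{6}$$

*The total time is $(Nd)^{O(p^2)}(d/\alpha)^{O(\varepsilon^{-1}\log(2/\varepsilon))}$.*

The proof is in Appendix E. For rotations, condition 3 excludes only the regime in which (6) is already comparable to the trivial spectral bound.

If $R^\circ\in\mathrm{SO}(d)$, one may replace the linear part of each output by the nearest scaled rotation, using a singular value decomposition [2]. This at most doubles the error.

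With finer spread, the list size also becomes independent of the dimension.

**Theorem 10 (Short Lists).** *In Theorem 9, assume that the sources are $(\kappa,c\alpha)$-spread. Within the same time bound, and with probability at least $0.98$, one can compute either of the following:*

1. *a list of at most $2/\alpha$ estimates, one of which has error at most $C\sigma\alpha^{-7/2}$;*
2. *a list of at most $\alpha^{-C\varepsilon^{-1}\log(2/\varepsilon)}$ estimates, one of which satisfies (6).*

The proof is in Appendix F.

### B. Random Inliers

Call a random vector $y$ *$\nu$-sub-Gaussian* if $\mathbb Ee^{u^Ty}\le e^{\nu^2\|u\|^2/2}$ for all $u$.

**Proposition 11 (Random Inliers).** *Let the inliers be independent and identically distributed. Suppose $a_i$ is $1$-sub-Gaussian and its one-dimensional marginals have densities at most $1/(4\kappa)$, with $\kappa\le1/2$. Suppose $\xi_i$ is $\sigma_0$-sub-Gaussian conditionally on $a_i$. If*

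$$k\ge(Cpd)^{2p}+Cd/\gamma^2,$$

*then, with probability at least $0.99$, the sources are $(\kappa,\gamma)$-spread and the noise has level $(p,Cp\sigma_0)$.*

The proof is in Appendix G. Standard Gaussian sources qualify with $\kappa=1/2$. Taking $p$ of order $1/\varepsilon$ gives error $O_\varepsilon(\sigma_0\alpha^{-\varepsilon})$ in polynomial time, whenever this quantity is at most $s^\circ$.

**Remark 12 (Registration without Correspondences).** For Theorem 9, the required number of inliers grows only as $\alpha^{-\varepsilon/2}$. One can therefore use the all-to-all correspondences of [1]. For clouds of $n_0$ points we have $1/\alpha\le n_0^2$. For fixed $\varepsilon$, an overlap of $d^{O(1/\varepsilon)}n_0^{\varepsilon}$ random points then gives error $\sigma_0n_0^{O(\varepsilon)}$ in polynomial time, subject to condition 3. All other points may be adversarial clutter.

## X. Fundamental Limits

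### A. The Error Exponent

**Proposition 13 (Translation Is the Bottleneck).** *For every $d$, even $p$, rational $\alpha\le1/4$, and $\sigma,\gamma>0$, some data set is consistent with $d$ different pure translations. Each has $\alpha N$ inliers that are $(1/2,\gamma)$-spread and have noise level $(p,\sigma)$. Their pairwise distances are at least $c\sigma\alpha^{-1/p}/p$.*

The proof is in Appendix H. It follows that no list of dimension-independent size improves the exponent $1/p$ in Theorem 10(2).

### B. The Need for Invariants and Spread

In *continuous learning with errors* (CLWE), one receives samples $(g,z)$ with $g\sim\mathcal N(0,I_{d_0})$ and $z\in[0,1)$. The task is to decide whether $z$ is uniform and independent of $g$, or

$$z=\sqrt{d_0}\,\omega^Tg+\zeta\pmod1,\qquad\zeta\sim\mathcal N(0,\vartheta^2),$$

for a hidden uniformly random unit vector $\omega$. Bruna et al. [21] prove that, for any inverse-polynomial $\vartheta$, a polynomial-time algorithm for this task yields a polynomial-time quantum algorithm that approximates the lattice problems GapSVP and SIVP within polynomial factors in the worst case.

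**Theorem 14 (Computational Separation).** *Assume that no such quantum algorithm exists, and fix $K$. No polynomial-time algorithm returns, with probability at least $2/3$ against all outliers, a list with error at most $\sigma(d/\alpha)^K$ in either of these settings:*

1. *$R^\circ\in\mathrm{SL}(d)$ with $\|R^\circ\|,\|(R^\circ)^{-1}\|\le2$, sources $\mathcal N(0,I_d)$, and noise $\mathcal N(0,\sigma^2I_d)$;*
2. *$R^\circ\in\mathrm{SO}(d)$, sources standard Gaussian on a known hyperplane, and noise of length at most $\sigma$.*

*This holds even if $s^\circ=1$, $t^\circ=0$, $k\ge(d/\alpha)^K$, and $\sigma\le(d/\alpha)^{-K}$.*

The proof is in Appendix I. Among the special linear, orthogonal, and symplectic families, polynomial time is thus possible exactly for those with an invariant bilinear form. In the second setting the obstacle is not identifiability, since a rotation is determined by its action on a hyperplane.

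## XI. Conclusion

Registration with an adversarial majority can be solved in time polynomial in both the dimension and the inverse inlier rate. Its error is dimension-free and, for fixed $p$, within $O(\alpha^{-\varepsilon})$ of the limit for translation alone. The relaxation makes the invariants accurate, and the invariants turn accurate points into an accurate transformation.

The results are theoretical, and the exponents in the running time are large. They are estimation contracts and do not certify optimality for a truncated least squares cost. It remains open to remove the factor $\alpha^{-\varepsilon}$ and to find the best error for lists of size $O(1/\alpha)$.

## References

[1] H. Yang, J. Shi, L. Carlone, "TEASER: Fast and certifiable point cloud registration," *IEEE Trans. Robotics*, 2021.

[2] S. Umeyama, "Least-squares estimation of transformation parameters between two point patterns," *IEEE TPAMI*, 1991.

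[3] M. Fischler, R. Bolles, "Random sample consensus," *Commun. ACM*, 1981.

[4] O. Enqvist, K. Josephson, F. Kahl, "Optimal correspondences from pairwise constraints," *ICCV*, 2009.

[5] Á. Parra Bustos, T.-J. Chin, "Guaranteed outlier removal for point cloud registration with correspondences," *IEEE TPAMI*, 2018.

[6] T. Amir, S. Kovalsky, N. Dym, "Symmetrized robust Procrustes: Constant-factor approximation and exact recovery," arXiv:2207.08592.

[7] R. Wu, Y. Khoo, W. Wang, "Inlier recovery for robust registration via Gram-matrix overlap," arXiv:2605.14444.

[8] X. Niu, T. Schramm, J. Xu, "High-dimensional Procrustes matching via tree counts," arXiv:2607.08538.

[9] L. Peng, M. Fazlyab, R. Vidal, "Towards understanding the semidefinite relaxations of truncated least-squares in robust rotation search," arXiv:2207.08350.

[10] L. Carlone, "Estimation contracts for outlier-robust geometric perception," arXiv:2208.10521.

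[11] M. Charikar, J. Steinhardt, G. Valiant, "Learning from untrusted data," *STOC*, 2017.

[12] P. Kothari, J. Steinhardt, D. Steurer, "Robust moment estimation and improved clustering via sum of squares," *STOC*, 2018.

[13] S. Hopkins, J. Li, "Mixture models, robustness, and sum of squares proofs," *STOC*, 2018.

[14] I. Diakonikolas, D. Kane, A. Stewart, "List-decodable robust mean estimation and learning mixtures of spherical Gaussians," *STOC*, 2018.

[15] S. Karmalkar, A. Klivans, P. Kothari, "List-decodable linear regression," arXiv:1905.05679.

[16] P. Raghavendra, M. Yau, "List decodable learning via sum of squares," arXiv:1905.04660.

[17] M. Ivkov, P. Kothari, "List-decodable covariance estimation," arXiv:2206.10942.

[18] A. Bakshi, P. Kothari, "List-decodable subspace recovery: Dimension independent error in polynomial time," arXiv:2002.05139.

[19] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, A. Stewart, "Statistical query lower bounds for list-decodable linear regression," arXiv:2106.09689.

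[20] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel, "SoS certifiability of subgaussian distributions and its algorithmic applications," arXiv:2410.21194.

[21] J. Bruna, O. Regev, M. J. Song, Y. Tang, "Continuous LWE," *STOC*, 2021.

[22] S. Poljak, "A note on stable sets and colorings of graphs," *Comment. Math. Univ. Carolinae*, 1974.

[23] M.-F. Balcan, C. Borgs, M. Braverman, J. Chayes, S.-H. Teng, "Finding endogenously formed communities," *SODA*, 2013.

## Appendices

### A. Proofs of Lemmas 1 and 3

**Lemma 1.** Compare $\pi$ with $(1-\tau)\pi+\tau\mathbf 1_{\mathcal S}\in\mathcal P$. Each index in $\mathcal S\setminus\mathcal U$ gains at least $\tau/2$ in the objective. No index in $\mathcal S$ loses, and every other index loses at most $\tau^2$. Near-optimality gives $|\mathcal S\setminus\mathcal U|\tau/2-\tau^2n\le\tau^2n$. ∎

**Lemma 3.** Passing to at least half of the points at most doubles second moments and probabilities, which proves part 1. The second moment of a difference is twice the covariance, and its slab bound follows by conditioning on one of the two points. This proves part 2.

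For part 3, let $B_l$ be the rows of $B$. Let $Z_i$ be the sum of $\|B_l\|^2$ over the rows with $|B_la_i+h_l|\le\kappa\gamma'\|B_l\|$. Spread gives $\mathbb E_{\mathcal I}Z_i\le\gamma'\|B\|_F^2$. Outside a fraction $2\gamma'$ we have $Z_i\le\|B\|_F^2/2$, and then

$$\|Dx_i\|\ge\kappa\gamma'\|B\|_F/\sqrt2.\tag{7}$$

This proves the first inequality.

If $\|h\|\le2\|B\|_F/(\kappa\sqrt{\gamma'})$, then $\|D\|_F\le3\|B\|_F/(\kappa\sqrt{\gamma'})$, and (7) gives the second inequality. Otherwise, Markov's inequality gives $\|Ba_i\|\le\|h\|/2$ outside a fraction $\gamma'$. For those indices, $\|Dx_i\|\ge\|h\|/2\ge\|D\|_F/3$. ∎

### B. Proof of Proposition 6: Hardness of Clique Selection

Take a graph and replace each edge $f=(u,v)$ by a path $u,f^+,f^-,v$. This increases the independence number by exactly the number of edges [22].

Give the original vertices and edges distinct, equally spaced labels $\lambda(\cdot)$ in $(0,1/10)$. Put the original vertices in class 1, the nodes $f^+$ in class 2, and the nodes $f^-$ in class 3. Assign

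$$y_u=(*,\lambda(u),\lambda(u)),\quad y_{f^+}=(\lambda(f),*,\lambda(u)),\quad y_{f^-}=(\lambda(f),\lambda(v),*),$$

where $*$ makes the coordinates sum to zero. Nodes in different classes $l,l'$ are adjacent exactly when their vectors agree in the remaining coordinate. Equivalently, $y-y'$ is a multiple of $h=e_l-e_{l'}$.

Give a node of class $l$ the correspondence $a=e_l+y$, $b=2e_l+y$. Distances within a class are preserved. Across classes, $z=a-a'=h+y-y'$ satisfies $h^Tz>0$. The discrepancy $\|z+h\|-\|z\|$ therefore lies in $(0,\sqrt2]$, and equals $\sqrt2$ exactly for adjacent nodes.

For nonadjacent nodes, the angle between $z$ and $h$ is at least inverse polynomial, and so is the gap to $\sqrt2$. Choose a rational $2\beta$ inside this gap. The compatibility graph is then the complement of the subdivided graph, so a maximum clique gives the original independence number. ∎

### C. Proof of Theorem 7: Denoising

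By (3), the assignment $w=\mathbf 1_{\mathcal I}$, $T=T^\circ$ extends to a solution of (5). Hence $\mathbf 1_{\mathcal I}\in\mathcal P$, and Lemma 1 gives $|\mathcal I'|\ge k/2$.

For $i\in\mathcal I'$ we have $\pi_i\ge\alpha/16$. Define $\tilde{\mathbb E}_if=\tilde{\mathbb E}[w_if]/\pi_i$. Since $w_i^2=w_i$, this is a pseudo-expectation of degree $2p$. Put $D=T-T^\circ$ and $\eta_i=b_i-Tx_i$, so that

$$Dx_i=\xi_i-\eta_i,\qquad\hat\xi_i=\tilde{\mathbb E}_i[Dx_i].$$

Let $Q$ be any matrix whose entries are affine in $T$. By (1), and then by substituting $Q$ into (5),

$$\mathbb E_{\mathcal I'}\big(\tilde{\mathbb E}_i[\eta_i^TQx_i]\big)^p\le\frac{32}{\alpha k}\sum_{i=1}^N\tilde{\mathbb E}\big[w_i(\eta_i^TQx_i)^p\big]\le\frac{32}\alpha\sigma^p\,\tilde{\mathbb E}\|Q\|_F^p.$$

The terms added in the first inequality are nonnegative, and the substituted identity has degree at most $2p+1$.

The same bound holds with $\xi_i$ in place of $\eta_i$. To see this, sum only over $\mathcal I$, drop $w_i$ using $1-w_i=(1-w_i)^2$, and apply (3). Since $2(32/\alpha)^{1/p}\sigma\le\bar\sigma$, Minkowski's inequality gives

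$$\Big(\mathbb E_{\mathcal I'}\big(\tilde{\mathbb E}_i[(Dx_i)^TQx_i]\big)^p\Big)^{1/p}\le\bar\sigma\big(\tilde{\mathbb E}\|Q\|_F^p\big)^{1/p}.\tag{8}$$

**Second-moment bound.** Take $Q=ue_{d+1}^T$ with $\|u\|=1$. Then (8) gives $\mathbb E_{\mathcal I'}(u^T\hat\xi_i)^2\le\bar\sigma^2$.

**Length bound.** Take $Q=D$. The parallelogram law gives

$$4F^2-\|D\|_F^2=2(F^2-\|T-T_0\|_F^2)+2(F^2-\|T_0-T^\circ\|_F^2)+\|T-2T_0+T^\circ\|_F^2.$$

The polynomial $(2F)^p-\|D\|_F^p$ is the left side times a sum of squares. Hence $\tilde{\mathbb E}\|D\|_F^p\le(2F)^p$. By (1) and (8),

$$\mathbb E_{\mathcal I'}\|\hat\xi_i\|^2\le\mathbb E_{\mathcal I'}\tilde{\mathbb E}_i\|Dx_i\|^2\le2F\bar\sigma.\qquad\blacksquare$$

### D. Proof of Theorem 8: Decoding

Multiplying all targets and $\beta$ by a positive number multiplies the output by the same number. We may therefore assume $s^\circ=1$.

Let $m=|\bar{\mathcal I}|\ge\alpha^2n$. Condition on all draws being inliers, which has probability at least $\alpha^{2q+5}$. The draws are then independent and uniform among the inliers.

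Take $c\le1/20$ and put $c_1=\kappa/80$. Lemma 3 shows that, for every matrix $B$,

$$\mathbb P_{\bar{\mathcal I}}\big[\|B\bar a_j\|<c_1\|B\|_F\big]\le1/10.\tag{9}$$

Let $\bar\Gamma$ be the second-moment matrix of the TIM noise. Whenever $\|\bar\Gamma\|\le C$, the second moments of $\bar a_j$ and $\bar b_j$ over $\bar{\mathcal I}$ are at most $CI$. For inliers $r_j=\bar\xi_j$, so (4) gives

$$\mathbb E_{i,j\in\bar{\mathcal I}}\,\Delta_{ij}^2\le C\operatorname{tr}\bar\Gamma.\tag{10}$$

**Scale.** Initially $\bar\Gamma\preceq2\Gamma$. Apply (9) first with $B=I$, and then to the index $i$ with $B=(J\bar a_j)^T$. With probability at least $0.8$, we get $|\bar a_i^TJ\bar a_j|\ge c_1^2\sqrt d$. By (10) and Markov's inequality, with probability at least $1/2$,

$$|\hat s^2-1|=\frac{|\Delta_{ij}|}{|\bar a_i^TJ\bar a_j|}\le C\sqrt{\operatorname{tr}\Gamma/d}\le\frac12.\tag{11}$$

The last step uses $\operatorname{tr}\Gamma\le c^2d$ and a sufficiently small $c$.

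After division by $\hat s$, the inlier TIMs follow $R^\circ$ at unit scale, with noise $\bar\xi_j/\hat s+(1/\hat s-1)R^\circ\bar a_j$. From now on, $\bar\xi_j$ and $\bar\Gamma$ refer to this noise. By (11), $\operatorname{tr}\bar\Gamma\le C\beta^2$ and $\|\bar\Gamma\|\le C$. Choose $C_1$ so that $\operatorname{tr}\bar\Gamma\le\delta^2$ and the right side of (10) is at most $\delta^2/100$.

**Leverage.** Choose $C_2$ so that $\mathbb E_{\bar{\mathcal I}}\,z_jz_j^T\preceq C_2I$. Then $\mathbf 1_{\bar{\mathcal I}}\in\mathcal P$, and Lemma 1 gives

$$|\bar{\mathcal I}\setminus\mathcal U|\le m/10,\qquad\sum_{j\in\mathcal U}z_jz_j^T\preceq80C_2\alpha^{-2}nI.\tag{12}$$

**Anchors.** By (10), the expected fraction of inlier TIMs that fail the anchor test is at most $1/100$. With probability at least $0.9$, at most $m/10$ fail.

Define $Y^\circ=4\kappa^{-4}\gamma^{-3}J^T\bar\Gamma J$, so that $\operatorname{tr}Y^\circ\le\rho^2$. Call a TIM $j$ *far* if $\ell_j(R^\circ,Y^\circ)>0$. For a far $j$,

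$$\tfrac12\kappa^2\gamma\|r_j\|>2\delta+\gamma^{-1/2}\|J\bar b_j\|_{\bar\Gamma}.$$

For a random inlier anchor $i$, each of the following fails with probability at most $\gamma$:

$$|\bar a_i^TR^{\circ T}Jr_j|>\tfrac12\kappa^2\gamma\|r_j\|,\qquad|\bar\xi_i^TJ\bar b_j|\le\gamma^{-1/2}\|J\bar b_j\|_{\bar\Gamma}.$$

The first uses spread and Lemma 5, and the second uses Markov's inequality. When both hold, $|\Delta_{ij}|>2\delta$.

To pass the test, $j$ needs $|\Delta_{ij}|\le2\delta$ for at least half of the anchors. For a far $j$, this has probability at most $2^q(2\gamma)^{q/2}\le\alpha^{C_3/2}$. So with probability at least $0.9$, the set $\mathcal B$ of far TIMs in $\mathcal S$ satisfies

$$|\mathcal B|\le10\alpha^{C_3/2}n.\tag{13}$$

**Rotation.** Let $(M,Y)$ be the minimizer and $D=M-R^\circ$. The feasible pair $(R^\circ,Y^\circ)$ has zero loss on $\mathcal S\setminus\mathcal B$. Optimality, Cauchy–Schwarz, (12), and (13) give

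$$
\begin{aligned}
\sum_{j\in\mathcal S\setminus\mathcal B}\ell_j(M,Y)
&\le\sum_{j\in\mathcal B}\big(\ell_j(R^\circ,Y^\circ)-\ell_j(M,Y)\big)\\
&\le\sum_{j\in\mathcal B}\big(\|D\bar a_j\|+\|\bar b_j\|_Y\big)\\
&\le\sqrt{800C_2}\;\alpha^{C_3/4-3}\,m\,(\|D\|_F+\rho).
\end{aligned}\tag{14}
$$

Since $\alpha\le1/2$, we can choose $C_3$ so that $\sqrt{800C_2}\,\alpha^{C_3/4-3}\le c_1/4$ and $|\mathcal B|\le m/10$.

Remove from $\bar{\mathcal I}$ the indices outside $\mathcal U$, those that fail the test, those in $\mathcal B$, and those excluded by (9) with $B=D$. At least $m/2$ indices remain, and each satisfies

$$\ell_j(M,Y)\ge c_1\|D\|_F-\|\bar\xi_j\|-\rho-\|\bar b_j\|_Y.$$

We have $\mathbb E_{\bar{\mathcal I}}\|\bar\xi_j\|\le\rho$ and $\mathbb E_{\bar{\mathcal I}}\|\bar b_j\|_Y^2\le C\operatorname{tr}Y\le C\rho^2$. Hence the left side of (14) is at least $m(c_1\|D\|_F/2-C\rho)$. It follows that $\|D\|_F\le C\rho$. Together with (11) and $\|R^\circ\|_F\le\sqrt d/\kappa$, this gives

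$$\|\hat sM-R^\circ\|_F\le C\rho+C\beta\le C\alpha^{-3\theta/2}\beta.$$

**Translation.** The translation error is $\xi_i+(R^\circ-\hat sM)a_i$. Its mean square over $\mathcal I$ is at most $2\beta^2+2\kappa^{-2}\|\hat sM-R^\circ\|_F^2$. Markov's inequality gives the required bound with probability at least $1/2$.

The total success probability is at least $\alpha^{2q+5}\cdot\frac12\cdot0.8\cdot\frac12\ge\alpha^{C/\theta}$. ∎

### E. Proof of Theorem 9: Estimation Contract

Let $A=C\alpha^{-3\varepsilon/8}\ge1$ be the error factor of Theorem 8 for the parameters $\alpha/2$, $\kappa/2$, and $\theta=\varepsilon/4$. Let $F_r$ be the value of $F$ after $r$ rounds.

The original noise satisfies $\Gamma\preceq\bar\sigma^2I$, so $\operatorname{tr}\Gamma\le\bar\sigma^2d$. By conditions 1 and 3, Theorem 8 applies. The first estimate has error at most $F_0=A\bar\sigma\sqrt d$ with probability at least $\alpha^{C/\varepsilon}$.

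Suppose the estimate after $r$ rounds has error at most $F_r$. Theorem 7 provides at least $\alpha N/2$ inliers whose noise matrix has trace at most $2F_r\bar\sigma$ and norm at most $\bar\sigma^2$. By Lemma 3, their sources are $(\kappa/2,2c\alpha^{\varepsilon/4})$-spread. For small enough $c$, Theorem 8 applies again. Its assumptions are deterministic, so reusing the data causes no difficulty. With conditional probability at least $\alpha^{C/\varepsilon}$, the next estimate has error at most

$$F_{r+1}=A\sqrt{2F_r\bar\sigma}=\sqrt{F_rF_\infty},\qquad F_\infty=2A^2\bar\sigma\le C\sigma\alpha^{-1/p-3\varepsilon/4}.\tag{15}$$

Write $\Lambda=\log d/\log(1/\alpha)$. Since $F_0/F_\infty\le\sqrt d$ and $2^H\ge2(1+\Lambda)/\varepsilon$,

$$F_H/F_\infty\le\alpha^{-\Lambda/2^{H+1}}\le\alpha^{-\varepsilon/4}.$$

So one run achieves (6) with probability at least $P=\alpha^{C(H+1)/\varepsilon}$. Using $\log(1+\Lambda)\le\Lambda$,

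$$(H+1)\log(1/\alpha)\le C\log(2/\varepsilon)\log(1/\alpha)+C\log d.$$

The stated number of runs is therefore at least $5/P$, and all of them fail with probability at most $e^{-5}<0.01$. Each run solves $O(H)$ programs of size $(Nd)^{O(p^2)}$. ∎

### F. Proof of Theorem 10: Short Lists

Theorem 9 gives a list $\mathcal L$ that contains some $T_g$ with error at most $F=C\sigma\alpha^{-3/2}$. Set $\gamma=\alpha/40$ and $\rho=C'\sigma\alpha^{-7/2}$, where $C'$ is a large constant.

Call $T\in\mathcal L$ *supported* if some $v\in[0,1]^N$ with $\sum_iv_i=k$ satisfies

$$\sum_{i:\ \|b_i-T'x_i\|\le\|b_i-Tx_i\|}v_i\le4\gamma k\tag{16}$$

for every $T'\in\mathcal L$ with $\|T'-T\|_F>\rho$. This is a linear feasibility problem. Output a maximal family of supported estimates with pairwise distances greater than $\rho$.

**The good estimate is supported.** Take $v=\mathbf 1_{\mathcal I}$ and any $T'$ with $\|T'-T_g\|_F>\rho$. Let $D=T'-T^\circ$ and $D_g=T_g-T^\circ$. Then $\|D\|_F\ge\rho/2\ge F$. An inlier counted in (16) satisfies

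$$\|Dx_i\|^2\le\|D_gx_i\|^2+2\xi_i^T(D-D_g)x_i.$$

By Lemma 3, the left side is at least $c\gamma^3\|D\|_F^2$ outside a fraction $2\gamma$ of the inliers. By (3) and Markov's inequality, the right side is at most

$$CF^2/\gamma+4\sigma\|D\|_F/\sqrt\gamma$$

outside another fraction $2\gamma$. For large $C'$ these two bounds are incompatible, so (16) holds. By maximality, some output is within $\rho+F$ of $T^\circ$.

**The list is short.** For two outputs with weights $v,v'$, every index is counted in at least one of their two comparisons. Hence $\sum_i\min(v_i,v_i')\le8\gamma k=\alpha k/5$. If there were $m=\lfloor2/\alpha\rfloor+1$ outputs, then

$$N\ge\sum_i\max_lv_i^{(l)}\ge mk-\binom m2\frac{\alpha k}5\ge\frac45mk>N,$$

a contradiction. This proves part 1.

For part 2, start the loop of Algorithm 1 from a random member of this list, with $F_0=\rho+F$. Now $F_0/F_\infty\le\alpha^{-C}$, so (15) reaches (6) after $C\log(2/\varepsilon)$ rounds. Each run succeeds with probability at least $\alpha^{C\varepsilon^{-1}\log(2/\varepsilon)}$, and repetition gives the claim. ∎

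### G. Proof of Proposition 11: Random Inliers

**Spread.** A slab of half-width $\kappa\gamma'$ has probability at most $\gamma'/2$. Slabs have VC dimension $O(d)$. For $k\ge Cd/\gamma^2$, all their empirical probabilities are therefore within $\gamma/2$ of the true ones, with probability at least $0.999$. For $k\ge Cd$, standard sub-Gaussian covariance concentration gives $\mathbb E_{\mathcal I}\,a_ia_i^T\preceq4I$ with the same probability.

**Population moments.** We use [20, Theorem 1.6]: if $y$ is $\nu$-sub-Gaussian and $p$ is even, then

$$\mathbb E(u^Ty)^p\le_{\rm sos}(C\nu\sqrt p)^p\|u\|^p.$$

Applying this to $\xi$, conditionally on $a$, gives

$$\mathbb E(\xi^TQx)^p\le_{\rm sos}(C\sigma_0\sqrt p)^p\,\mathbb E\|Qx\|^p.\tag{17}$$

Multiplying $x$ by an independent random sign makes it $1$-sub-Gaussian and preserves its even moments. So, for a standard Gaussian vector $g$,

$$\mathbb E\|Qx\|^p=\frac{\mathbb E_g\mathbb E_x(g^TQx)^p}{(p-1)!!}\le_{\rm sos}(C\sqrt p)^p\,\frac{\mathbb E_g\|Q^Tg\|^p}{(p-1)!!}.$$

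By Wick's formula, the last expectation is a sum of $(p-1)!!$ products of traces $\operatorname{tr}((QQ^T)^j)$, whose exponents add up to $p/2$. Each trace is the squared Frobenius norm of an alternating product of $j$ copies of $Q$ and $Q^T$. Lagrange's identity gives $\|BB'\|_F^2\le_{\rm sos}\|B\|_F^2\|B'\|_F^2$, so each product of traces is $\le_{\rm sos}\|Q\|_F^p$. Hence

$$\mathbb E(\xi^TQx)^p\le_{\rm sos}(Cp\sigma_0)^p\|Q\|_F^p.$$

**Empirical moments.** Put $y=\mathrm{vec}(\xi x^T)^{\otimes p/2}$, and let $Z=\mathbb E_{\mathcal I}\,y_iy_i^T-\mathbb E\,yy^T$. Then

$$\mathbb E\|Z\|_F^2\le\mathbb E(\|\xi\|\|x\|)^{2p}/k\le(Cpd\sigma_0)^{2p}/k.$$

So $\|Z\|\le\sigma_0^p$ with probability at least $0.999$. The empirical and population moments differ by $v^TZv$, where $v=\mathrm{vec}(Q)^{\otimes p/2}$. On this event, $v^TZv\le_{\rm sos}\sigma_0^p\|Q\|_F^p$. ∎

### H. Proof of Proposition 13: The Error Exponent

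Set $\sigma_0=\sigma/(Cp)$ and $\lambda=\sigma_0\alpha^{-1/p}$. Draw $a_i\sim\mathcal N(0,I)$ and let $b_i=a_i+y_i$. The coordinates of $y_i$ are independent of each other and of $a_i$. Each equals $\lambda$ with probability $2\alpha$, $-\lambda$ with probability $2\alpha$, and zero otherwise.

Fix $l\le d$. With probability tending to one as $N$ grows, at least $\alpha N$ indices have $(y_i)_l=\lambda$. Take the first $\alpha N$ of them as inliers for the translation $\lambda e_l$.

Their noise consists of the other coordinates of $y_i$. These are independent and symmetric, with $2j$-th moment $4\alpha\lambda^{2j}\le(2\sigma_0)^{2j}$ for $2\le2j\le p$. Only squared monomials occur in $\mathbb E(u^T\xi)^p$, so comparing coefficients with a Gaussian gives

$$\mathbb E(u^T\xi)^p\le_{\rm sos}(2\sigma_0)^p(p-1)!!\,\|u\|^p.$$

Thus (17) holds. The rest of Appendix G gives spread and noise level $(p,\sigma)$ with probability tending to one. For large $N$, these events hold for all $d$ choices of $l$ at once. The translations are $\sqrt2\lambda$ apart. ∎

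### I. Proof of Theorem 14: Computational Separation

Let $d=d_0+1$, $\alpha=1/(2d_0+1)$, and $\vartheta=d_0^{-K'}$, where $K'$ is a large constant depending on $K$. Take $k=\lceil(d/\alpha)^K\rceil$ CLWE samples $(g_i,z_i)$. For every integer $l$ with $|l|\le d_0$, define

$$y_{il}=(z_i+l)/\sqrt{d_0}.$$

In the structured case, with probability $1-ke^{-\Omega(d_0)}$, every sample satisfies $|\omega^Tg_i|\le\sqrt{d_0}/2$ and $|\zeta_i|\le\vartheta\sqrt{d_0}/2$. Then, for each $i$, exactly one $l$ gives

$$y_{il}=\omega^Tg_i+\zeta_i/\sqrt{d_0}.$$

These pairs $(i,l)$ will be the inliers. They form a fraction $\alpha$ of the data.

**Shears.** Set $\sigma=\vartheta/\sqrt{d_0}$. Draw independent $h_i\sim\mathcal N(0,1)$ and $\nu_i\sim\mathcal N(0,\sigma^2I_{d_0})$, and create the correspondences

$$a_{il}=(g_i,\ h_i),\qquad b_{il}=(g_i+\nu_i,\ h_i+y_{il}).$$

Up to the negligible event above, the inliers have standard Gaussian sources and noise $\mathcal N(0,\sigma^2I_d)$. They follow the shear $R^\circ=I+e_d(\omega;0)^T$. This matrix has determinant one, and both it and its inverse have norm at most 2. Its last row begins with $\omega^T$.

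**Flat sources.** Create instead

$$a_{il}=(g_i,\ 0),\qquad b_{il}=(g_i,\ \vartheta y_{il}).$$

Let $R^\circ$ rotate $(\omega;0)$ toward $e_d$ by the angle $\arcsin\vartheta$. Since $1-\sqrt{1-\vartheta^2}\le\vartheta^2$, every inlier has noise of length at most

$$\vartheta^2|\omega^Tg_i|+\vartheta|\zeta_i|/\sqrt{d_0}\le\vartheta^2\sqrt{d_0}=:\sigma.$$

The last row of $R^\circ$ begins with $\vartheta\omega^T$.

**The distinguisher.** In either setting, run the supposed algorithm and read a candidate $\hat\omega$ from the last row of each output, dividing by $\vartheta$ in the second setting. For large $K'$ we have $\sigma\le(d/\alpha)^{-K}$, and the error guarantee gives a candidate with $\|\hat\omega-\omega\|\le d_0^{-2}$.

Draw $d_0$ fresh samples. Accept if, for some candidate, $z-\sqrt{d_0}\,\hat\omega^Tg$ is within $1/4$ of an integer on all of them. In the structured case, the test accepts with probability at least $2/3-o(1)$. In the uniform case, each candidate passes with probability $2^{-d_0}$, and there are only polynomially many candidates. This solves CLWE in polynomial time, which contradicts the assumption by [21]. ∎
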